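# Quasi-Polynomial Approximation Schemes for Ranking Based Choice Models, and an Obstruction to Them

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which sets of preference lists make revenue management tractable under a ranking based choice model. To any explicitly given family of $m$ lists, counting prefixes and singletons, we attach integers $\omega_1\le\omega_2\le\cdots$, its *web numbers*.

First, we give a deterministic $(1-\epsilon)$-approximation for the space constrained assortment problem with arbitrary revenues. It runs in time $\exp(O(\omega_d^4\epsilon^{-3}\log^9 m))$ times a polynomial, where $d=O(\log^2m/\epsilon)$. Second, a linear program of this size approximates the choice based linear program of network revenue management within $1-\epsilon$. The web numbers are bounded by a constant for the tree model, for choice by distance in the plane or on a network excluding a fixed minor, and for utilities linear in two attributes and price.

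Third, we prove a converse. Consider a class of models closed under deleting products and customer classes. It has linear programs of size $\exp(\mathrm{poly}(\log m/\epsilon))$ that approximate every customer's choice, including no purchase, if and only if its web numbers grow polynomially in $d$. This equivalence is unconditional. If 3SAT requires circuits of size $2^{s^{\Omega(1)}}$, the same condition characterizes approximation schemes with this running time, for objectives that may assign a value to the no-purchase outcome.

## 1 Introduction

**Overview and Motivation**

In a ranking based choice model, each customer class has a preference list and buys the first offered product on it. Every random utility model has this form. With unrestricted lists, the best assortment of $n$ products is NP-hard to approximate within $n^{1-\epsilon}$ [4], so a modeler must limit the lists.

Paul, Davis and Feldman [26] take the lists to be paths that move toward or away from the root of a tree. They obtain an exact assortment algorithm, an approximation scheme under a space constraint, and a small linear program for network revenue management. They close by asking how much survives when the tree structure is broken, for example when there are several intrees.

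We study this question for all families of lists at once. Two products compete if they share a list, and competition propagates along chains of such products. The obstruction we identify is a *web*: many products joined in pairs by short chains, where chains with different endpoints do not interfere. Without a large web, the products can be split recursively at little loss. A large web can simulate Max-Cut.

**Contributions:**

First, we give an approximation scheme whose running time is governed by the web numbers (Theorems 3.5 and 4.1). It allows fixed costs, nonnegative class-specific profits and a space constraint. It reads only the lists and needs no tree or embedding.

Second, we turn the scheme into a linear program for network revenue management (Theorem 5.1). Its solution gives a distribution over assortments that satisfies the expected resource constraints exactly.

Third, we prove lower bounds. A large web with short chains forces every accurate linear formulation to be large (Theorem 6.2). This yields the characterization stated in the abstract (Theorem 6.3). The lower bounds use the no-purchase outcome. The algorithmic one also holds for ordinary revenue if one fallback product may be appended to the lists. We further show that quasi-polynomial time cannot be made polynomial throughout the tractable side, provided 3SAT needs time $2^{s^{\Omega(1)}}$ (Theorem 6.4).

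Fourth, we bound the web numbers of several classical models (Theorem 7.1). We obtain quasi-polynomial approximation schemes for assortment and pricing problems under two-dimensional locational choice, under spatial choice on planar road networks, and under linear utilities in two attributes and price. For these assortment problems with arbitrary revenues, we know of no earlier guarantee beyond those for general lists. In contrast, two intrees already make the assortment problem APX-hard (Proposition 7.3).

**Related Literature:**

The closest work is [26], which extends the intree and outtree models of Honhon, Jonnalagedda and Pan [20]. Aouad, Farias and Levi [3] solve several consider-then-choose models exactly. Gaur and Honhon [17] treat locational choice on a line. For general lists, the known guarantees deteriorate with the spread of revenues or the length of the lists [4, 15]. Chalermsook et al. [8] study a low-dimensional pricing problem in which attributes determine consideration sets. Compact network formulations are known for attraction models [16] and Markov chains [14]. These papers treat particular structures, whereas we seek a necessary and sufficient condition.

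Our methods come from graph algorithms. Recursing on separators that carry little of the optimal solution is the approach of Adamaszek, Har-Peled and Wiese [1]. It has been used for covering by pseudodisks [25] and in planar graphs [28]. Closest in spirit is the quasi-polynomial scheme of Bonnet and Chang [7] for weighted independent set in graphs excluding an induced minor. Separators covered by few sets are studied in [10].

Webs are a bounded-length version, for lists, of the induced almost-embeddings of Korhonen and Lokshtanov [21]. Sampling paths to find such structures goes back to [6, 24]. We also borrow the guessing of a few solution elements from [11], path counting as a potential from [27], and region growing from [23]. Our growth condition parallels polynomial expansion of graphs [13]. Our unconditional lower bound rests on a theorem of Kothari, Meka and Raghavendra [22].

Section 2 defines the model and webs. Sections 3 and 4 give the algorithm, and Section 5 treats networks. Section 6 proves the lower bounds, Section 7 gives applications, and Section 8 concludes.

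## 2 Ranking Based Choice Models and Webs

Let $N$ be a set of $n\ge2$ products. A *list* is a nonempty sequence of distinct products, which we also regard as a set. A *support* $\mathcal L$ is a family of lists that contains all singletons and all nonempty prefixes of its members. Any family of lists generates a support of polynomial size. We write $m=|\mathcal L|\ge n$, and $\log$ has base 2.

Each $g\in\mathcal L$ is a customer class, possibly of weight zero. Given an assortment $S$, class $g$ chooses its first product $\pi_g(S)$ in $S$. If there is none, $\pi_g(S)=0$. We consider

$$
\mathrm{OPT}=\max\Big\{\mathrm{Val}(S):\sum_{i\in S}c_i\le \bar c\Big\},\qquad 
\mathrm{Val}(S)=\sum_{g\in\mathcal L}w_g(\pi_g(S))-\sum_{i\in S}k_i. \tag{1}
$$

The values $w_g(i)$ for $i\in g\cup\{0\}$, the fixed costs $k_i$, the sizes $c_i$ and the limit $\bar c$ are nonnegative rationals.

The *standard* objective has $w_g(i)=\lambda_gr_i$, $w_g(0)=0$ and $k=0$, where $\lambda_g$ is an arrival probability and $r_i$ a revenue. A positive $w_g(0)$ describes a customer whose status quo already earns the firm something, as in product line design [18].

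A *chain of length $d\ge1$* is a sequence $(v_0,P_1,v_1,\dots,P_d,v_d)$ with $P_j\in\mathcal L$ and $v_{j-1},v_j\in P_j$. Repetitions are allowed. The products $v_j$ are its *stops*, and the triples $(v_{j-1},P_j,v_j)$ are its *steps*. Two chains are *separate* if no stop of either belongs to a list of the other.

**Definition 2.1.** For $h\ge4$, an *$(h,d)$-web* consists of products $t_1,\dots,t_h$, called terminals, and a chain $Q_{ab}$ of length $d$ between $t_a$ and $t_b$ for each pair $\{a,b\}$. Chains of disjoint pairs must be separate. The *web number* $\omega_d(\mathcal L)$ is the largest $h$ for which an $(h,d)$-web exists, or 3 if none does.

The terminals of a web are necessarily distinct. A chain can be lengthened by repeating its last list and stop, so $\omega_d$ is nondecreasing in $d$. Deleting a product from $N$ and from every list cannot increase $\omega_d$. Nor can passing to a smaller support. A class of supports closed under these two operations is *hereditary*.

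## 3 Main Algorithm

In this section we ignore the space constraint. Fix $\epsilon\in(0,1/2]$ and put

$$
\Lambda=\lceil\log m\rceil,\quad L=\lceil 6\Lambda/\epsilon\rceil,\quad d=2L\Lambda,\quad h=\omega_d(\mathcal L)+1,\quad K=4h^4d^2\Lambda,\quad \kappa=KL\Lambda .
$$

The algorithm commits to offering a few products, discards some others, and treats the remaining groups independently.

### 3.1 Separating the Products

Let $X$ be a set of committed products, and let $U$ be a disjoint set of $s\ge1$ undecided products. A list is *live* if it avoids $X$. Let $\Gamma(U,X)$ be the graph on $U$ in which two products are adjacent if they share a live list. Every vertex has a loop, because its singleton list is live.

**Lemma 3.1.** *In time polynomial in $m$ and $d$, one can find at most $K$ live lists whose union $Y$ has the following property. Every ball of radius $d/2$ in $\Gamma(U,X)-Y$ has at most $s/4$ vertices.*

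*Proof.* Start with $Y=\emptyset$, and let $H=\Gamma(U,X)-Y$ be the current graph. Let $W(u,v)$ count the walks with exactly $d$ steps from $u$ to $v$ in $H$. Define

$$
\Phi=\sum_{(u,v):\,W(u,v)>0}\big(1+\ln W(u,v)\big).
$$

Since $W(u,v)\le n^{d-1}$, we have $0\le\Phi\le s^2d\Lambda$.

Suppose a ball $B$ of radius $d/2$ has more than $s/4$ vertices. Then $W(u,v)>0$ for all $u,v\in B$. Draw $u,v$ independently and uniformly from $B$, and then draw a uniform $d$-step walk $Q$ from $u$ to $v$. Let $P$ be a live list that $Q$ visits with the greatest probability, and call that probability $\theta$.

We claim that $\theta\ge4/(h^4d)$. Draw $t_1,\dots,t_h$ independently and uniformly from $B$. For each $a<b$, draw a uniform $d$-step walk from $t_a$ to $t_b$, using fresh randomness. Turn it into a chain by choosing a live list for each step according to a fixed rule.

The walks of two disjoint pairs are independent copies of $Q$. Hence the first has a stop in one of the $d$ lists of the second with probability at most $d\theta$. There are fewer than $h^4/4$ ordered choices of two disjoint pairs. One of these events always occurs, because there is no $(h,d)$-web. Thus $1\le h^4d\theta/4$, as claimed.

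Now add $P$ to $Y$. For $u,v\in B$, let $\theta_{uv}$ be the fraction of $d$-step walks from $u$ to $v$ that visit $P$. If $\theta_{uv}<1$, the term of $(u,v)$ in $\Phi$ falls by $-\ln(1-\theta_{uv})\ge\theta_{uv}$. If $\theta_{uv}=1$, it falls by at least 1. No term increases, so $\Phi$ falls by at least

$$
\sum_{u,v\in B}\theta_{uv}=|B|^2\theta\ge \frac{s^2}{4h^4d}.
$$

This can happen at most $K$ times. The numbers $\theta_{uv}$, and hence $P$, are computed from powers of adjacency matrices. □

**Lemma 3.2.** *Let $H=\Gamma(U,X)-Y$ be as in Lemma 3.1. In polynomial time one can find pairwise disjoint sets $Z_1,\dots,Z_L$ such that, for each $\ell$, every component of $H-Z_\ell$ has at most $3s/4$ vertices.*

*Proof.* If $H$ has fewer than $s/2$ vertices, take all $Z_\ell$ empty. Otherwise start with $A=D=\emptyset$, and repeat the following while $|D|<s/2$.

Choose $v\notin D$. Let $B_j$ be the ball of radius $jL$ around $v$ in $H$. Since $|B_0\setminus D|=1$ and $n\le2^\Lambda$, some $j<\Lambda$ satisfies $|B_{j+1}\setminus D|\le2|B_j\setminus D|$. Add $B_j\setminus D$ to $A$, and then add $B_{j+1}$ to $D$.

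Throughout, $|D|\le2|A|$, and $D$ contains every vertex within distance $L$ of $A$. Each round adds at most $s/4$ vertices to $D$, because $(j+1)L\le d/2$. So at the end $|A|\ge s/4$ and $|D|\le3s/4$.

Let $Z_\ell$ consist of the vertices at distance exactly $\ell$ from $A$. A component of $H-Z_\ell$ either lies in $D$ or avoids $A$. □

### 3.2 The Dynamic Program

We build a tree of *states* $(U,X)$ with root $(N,\emptyset)$. A *branch* at $(U,X)$ is a pair $\sigma=(R,\ell)$ with $R\subseteq U$, $|R|\le\kappa$ and $1\le\ell\le L$.

If $R=U$, the branch has no children. Otherwise apply the two lemmas to $(U\setminus R,X\cup R)$. The children of $\sigma$ are the states $(U_j,X\cup R)$, where the $U_j$ are the components of

$$
\Gamma(U\setminus R,X\cup R)-Y-Z_\ell .
$$

Since $|U_j|\le3|U|/4$, there are at most $3\Lambda$ levels of states. A state has at most $L(n+1)^\kappa$ branches, each with at most $n$ children. The tree therefore has size, and can be built in time,

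$$
M=\exp(O(\kappa\Lambda^2))=\exp\big(O(\omega_d^4\,\epsilon^{-3}\log^9m)\big). \tag{2}
$$

The algorithm need not know $h$. It tries $h=4,5,\dots$ and restarts whenever Lemma 3.1 uses more than $K$ lists. The analysis below uses only this bound on the number of lists.

A *plan* for a state consists of one branch and a plan for each child of that branch. Its assortment is the union of the sets $R$ of its branches, and these sets are disjoint. Let $\mathcal F$ be the family of assortments of plans for the root. It depends only on $\mathcal L$ and $\epsilon$.

Let $e_P(S)$ be the indicator of $P\cap S=\emptyset$. Call a set function *admissible* if it is a linear combination of 1 and the $e_P$ for $P\in\mathcal L$. The indicator $\chi_{g,i}(S)$ of $\pi_g(S)=i$ is admissible. For $i=0$ it equals $e_g$, and otherwise it is the difference of $e$ at two consecutive prefixes of $g$, with $e_\emptyset=1$. Since singletons are lists, $\mathrm{Val}$ is admissible too.

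For a branch $\sigma=(R,\ell)$ at $(U,X)$, put $\Delta_\sigma f=f(X\cup R)-f(X)$. These increments play the role of the adjusted revenues in [26].

**Lemma 3.3.** *If $f$ is admissible and a plan for $(U,X)$ has assortment $A$, then $f(X\cup A)-f(X)$ is the sum of $\Delta_\sigma f$ over the branches of the plan.*

*Proof.* It suffices to treat $f=e_P$. Let $(R,\ell)$ be the first branch, let $X'=X\cup R$, and let $A_j\subseteq U_j$ be the assortments of its children. We have

$$
f\Big(X'\cup\bigcup_jA_j\Big)-f(X')=\sum_j\big(f(X'\cup A_j)-f(X')\big).
$$

Indeed, if $P$ meets $X'$, both sides vanish. Otherwise $P$ is live, so it meets at most one $U_j$. Induction finishes the proof. □

**Lemma 3.4.** *Let $O\subseteq N$, and let $\mu\ge0$ be weights on products that vanish outside $O$. Some $S\in\mathcal F$ satisfies $S\subseteq O$ and $\mu(S)\ge(1-\epsilon)\mu(O)$.*

*Proof.* We choose a plan from the root downward. At a state $(U,X)$ with $\mu(U)=0$, take $R=\emptyset$ and any $\ell$.

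Otherwise call a list *heavy* if $\mu(P\cap U)>\mu(U)/(KL)$. Draw $\kappa$ products independently from $U$, with probabilities proportional to $\mu$. A given heavy list is missed with probability at most $e^{-\Lambda}<1/m$. So some $R\subseteq O\cap U$ of size at most $\kappa$ meets every heavy list. Choose this $R$.

No list that is live for $X\cup R$ is heavy. Hence $\mu(Y\cap U)\le\mu(U)/L$. Since the $Z_\ell$ are disjoint, we can choose $\ell$ with $\mu(Z_\ell)\le\mu(U)/L$. Every other product of $U$ is either offered or passed to a child.

At each level of the plan, the sets $U$ are disjoint. The total discarded weight is therefore at most $3\Lambda(2/L)\mu(O)\le\epsilon\mu(O)$. □

**Theorem 3.5.** *Without the space constraint, an assortment of value at least $(1-\epsilon)\mathrm{OPT}$ for (1) can be found deterministically in time $M$ times a polynomial in the input length.*

*Proof.* By Lemma 3.3, the recursion

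$$
V(\nu)=\max_{\sigma\text{ at }\nu}\Big\{\Delta_\sigma\mathrm{Val}+\sum_{\nu'\text{ child of }\sigma}V(\nu')\Big\}
$$

over states $\nu$ finds the best assortment in $\mathcal F$.

Let $O$ be optimal. For $i\in O$, put $\mu_i=\sum_{g:\pi_g(O)=i}w_g(i)-k_i$. Also put $w_0=\sum_{g:\pi_g(O)=0}w_g(0)$, so that $\mathrm{OPT}=w_0+\mu(O)$.

If $S\subseteq O$, every class with $\pi_g(O)\in S\cup\{0\}$ keeps its choice. The other classes contribute nonnegative amounts. Thus

$$
\mathrm{Val}(S)\ge w_0+\mu(S)\qquad(S\subseteq O). \tag{3}
$$

Taking $S=O\setminus\{i\}$ shows that $\mu_i\ge0$. Lemma 3.4 and (3) now give the result. □

## 4 General Capacity Constraints

Lemma 3.4 only removes products from $O$, so it preserves feasibility.

**Theorem 4.1.** *A feasible assortment of value at least $(1-2\epsilon)\mathrm{OPT}$ for (1) can be found deterministically in time $M$ times a polynomial in the input length.*

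*Proof.* Let $O$ be an optimal feasible assortment. Its subsets are feasible, so (3) and $\mu\ge0$ hold as before. Some plan therefore has an assortment $S\subseteq O$ of value at least $(1-\epsilon)\mathrm{OPT}$. Moreover, all subsets of $O$ have values in $[0,\mathrm{OPT}]$.

Let $V_0$ be the best value of a feasible assortment with at most one product. By (3), $w_0$ and every $\mu_i$ are at most $V_0$. Hence $V_0\le\mathrm{OPT}\le(n+1)V_0$. If $V_0=0$, return $\emptyset$.

Otherwise delete all branches with $|\Delta_\sigma\mathrm{Val}|>(n+1)V_0$. The plan of $S$ survives. Round each remaining increment down to a multiple of $\epsilon V_0/n$.

A plan has at most $n$ branches with $R\ne\emptyset$, and its other increments are zero. Rounding thus costs a plan at most $\epsilon V_0$. Rounded totals take $O(n^3/\epsilon)$ values.

For each state and rounded total, compute the least space used by a plan with that total, combining the children of a branch one at a time. Return a feasible root plan with the greatest rounded total. Its value is at least $\mathrm{Val}(S)-\epsilon V_0$. □

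## 5 Network Revenue Management

A sale of product $i$ earns $r_i$ and consumes $a_{v,i}\ge0$ units of resource $v$, whose capacity is $\bar a_v\ge0$. There are $T$ periods. The choice based linear program chooses a distribution over assortments, with resulting purchase probabilities $x_i$, to solve

$$
Z^{\mathrm{CBLP}}=\max\Big\{T\sum_ir_ix_i:\ T\sum_ia_{v,i}x_i\le\bar a_v\ \ \forall v\Big\}. \tag{4}
$$

An *$\epsilon$-formulation* of $\mathcal L$ is a polytope $\mathcal P$ with affine functions $p_{g,i}$, for $g\in\mathcal L$ and $i\in g\cup\{0\}$, that satisfy two conditions.

* **(F1)** For each $z\in\mathcal P$, there is a random assortment $\mathbf S$ with $p_{g,i}(z)=\Pr[\pi_g(\mathbf S)=i]$ for all $g,i$.
* **(F2)** For each assortment $S$, some $z\in\mathcal P$ has $p_{g,\pi_g(S)}(z)\ge1-\epsilon$ for all $g$.

Its size is its number of inequalities. Let $\mathrm{xc}_\epsilon(\mathcal L)$ be the least possible size. The linear program in [26] is a 0-formulation of the tree model, of size $O(n^2)$.

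**Theorem 5.1.** *Every support has an $\epsilon$-formulation of size at most $M$, constructible in time polynomial in $M$, with the following property. Optimizing (4) over $x_i=\sum_{g\ni i}\lambda_gp_{g,i}(z)$, $z\in\mathcal P$, gives a value $Z$ with*

$$
(1-\epsilon)Z^{\mathrm{CBLP}}\le Z\le Z^{\mathrm{CBLP}}.
$$

*One can sample from a feasible distribution of value $Z$.*

*Proof.* We use the usual flow formulation of a dynamic program. There is a variable $z_\sigma\ge0$ for each branch, and

$$
\sum_{\sigma\text{ at the root}}z_\sigma=1,\qquad 
\sum_{\sigma'\text{ at }\nu}z_{\sigma'}=z_\sigma\quad\text{for each child }\nu\text{ of }\sigma .
$$

Put $p_{g,i}(z)=\chi_{g,i}(\emptyset)+\sum_\sigma z_\sigma\Delta_\sigma\chi_{g,i}$.

Given $z$, sample a plan from the root downward, choosing branches in proportion to $z_\sigma$. Branch $\sigma$ is used with probability $z_\sigma$, so Lemma 3.3 gives (F1). This also proves the sampling claim and $Z\le Z^{\mathrm{CBLP}}$. Conversely, every plan gives a point of $\mathcal P$.

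For (F2), fix $S$ and weights $y_g\ge0$ that sum to 1. Give class $g$ the value $y_g$ for the outcome $\pi_g(S)$, and zero for other outcomes. The optimum is 1. By the proof of Theorem 3.5, some $z\in\mathcal P$ has $\sum_gy_gp_{g,\pi_g(S)}(z)\ge1-\epsilon$. The minimax theorem gives (F2).

Finally, both linear programs are feasible, since $\emptyset\in\mathcal F$. Dualize their resource constraints with multipliers $y_v\ge0$, and put $r_i'=r_i-\sum_vy_va_{v,i}$. Let $\rho(y)$ be the greatest expected $r'$-revenue of an assortment.

Removing all products with $r'_i<0$ cannot lower this revenue. So $\rho(y)$ is attained by an assortment $O$ with no such products. Apply Lemma 3.4, with $\mu_i$ the $r'$-revenue of product $i$ in $O$. As in (3), some member of $\mathcal F$ earns at least $(1-\epsilon)\rho(y)$. By strong duality,

$$
Z\ge\min_{y\ge0}\Big\{\sum_vy_v\bar a_v+(1-\epsilon)T\rho(y)\Big\}\ge(1-\epsilon)Z^{\mathrm{CBLP}}.\qquad\square
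$$

## 6 Lower Bounds

We first show that a web can simulate the edges of a cut problem. In this section $x_i$ is the indicator of $i\in S$.

**Lemma 6.1.** *Suppose $\omega_d(\mathcal L)\ge3q^2$ with $q\ge2$, and put $D=20d+2$. There are disjoint product sets $B_1,\dots,B_q$, products $t_a\in B_a$, and functions*

$$
F_{ab}(S)=\sum_gw_g^{ab}(\pi_g(S))\qquad(1\le a<b\le q)
$$

*with nonnegative integer values $w^{ab}_g(i)=O(d)$, such that*

$$
F_{ab}(S)\le D+|x_{t_a}-x_{t_b}|\quad\text{for all }S. \tag{5}
$$

*Equality holds whenever $S$ is a union of some of the sets $B_a$.*

The proof is in the Appendix.

A *linear relaxation of Max-Cut* on $q$ vertices is a polytope with a designated point for each cut and a linear objective for each graph. At the point of a cut, the objective must equal the size of that cut. We use the following consequence of [22, Corollary 1.3]. There is $\eta_0>0$ such that, for large $q$, any such relaxation with integrality gap at most $3/2$ has at least $2^{q^{\eta_0}}$ inequalities.

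**Theorem 6.2.** *There are absolute constants $\eta,h_0>0$ such that, if $\omega_d(\mathcal L)=h\ge h_0$ and $\epsilon\le1/(100d)$, then $\mathrm{xc}_\epsilon(\mathcal L)\ge2^{h^\eta}$.*

*Proof.* Apply Lemma 6.1 with $q=\lfloor\sqrt{h/3}\rfloor$. Given an $\epsilon$-formulation, put $\phi_{ab}(z)=\sum_{g,i}w_g^{ab}(i)p_{g,i}(z)$. Consider the polytope

$$
\big\{(y,z):z\in\mathcal P,\quad 0\le y_{ab}\le\phi_{ab}(z)-D+\tfrac14\ \ \forall a<b\big\}.
$$

Take a cut $I\subseteq\{1,\dots,q\}$, and let $y$ be its edge indicator vector. Apply (F2) to $S=\bigcup_{a\in I}B_a$. The resulting $z$ satisfies

$$
\phi_{ab}(z)\ge(1-\epsilon)(D+y_{ab})\ge D+y_{ab}-\tfrac14 .
$$

So $(y,z)$ lies in the polytope.

For any graph with edge set $E$ and any point of the polytope, (F1) and (5) give

$$
\sum_{ab\in E}y_{ab}\le\mathrm{maxcut}(E)+|E|/4\le\tfrac32\,\mathrm{maxcut}(E).
$$

We have built a relaxation with gap at most $3/2$ by adding fewer than $q^2$ inequalities. The cited bound gives the theorem. □

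For running times we use two hypotheses about 3SAT on inputs of $s$ bits. In both, $\delta$ may be arbitrarily small.

* **(H1)** For some $\delta>0$, 3SAT cannot be solved in time $2^{O(s^\delta)}$.
* **(H2)** For some $\delta>0$ and all large $s$, 3SAT needs circuits of size at least $2^{s^\delta}$.

Circuits appear in (H2) because we do not assume that members of a class can be constructed efficiently.

**Theorem 6.3.** *Let $\mathcal C$ be a hereditary class of supports. Consider the following statements, where $\epsilon$ ranges over $(0,1/2]$.*

*(a) For some $C$, $\omega_d(\mathcal L)\le(d+1)^C$ for all $d$ and all $\mathcal L\in\mathcal C$.*

*(b) For some $C$, $\mathrm{xc}_\epsilon(\mathcal L)\le\exp((\log m/\epsilon)^C)$ for all $\epsilon$ and all $\mathcal L\in\mathcal C$.*

*(c) For some $C$, problem (1) on $\mathcal C$ has a $(1-\epsilon)$-approximation scheme running in time $\exp((\log m/\epsilon)^C)$ times a polynomial in the input length.*

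*Then (a) and (b) are equivalent, and they imply (c). Under (H2), all three are equivalent.*

*Proof.* Theorems 4.1 and 5.1 show that (a) implies (b) and (c).

Suppose (a) fails. For arbitrarily large $C$, some member of $\mathcal C$ has an $(h,d)$-web with $h>(d+1)^C$. In particular $h>2^C$ and $d<h^{1/C}$.

Delete all products other than the stops of this web. Keep only the support generated by its lists. The result $\mathcal L$ belongs to $\mathcal C$, still contains the web, and has $m\le h^4d^2\le h^6$.

If (b) held with exponent $C'$, Theorem 6.2 with $\epsilon=1/(100d)$ would give

$$
h^\eta\ln2\le(600\,h^{1/C}\log h)^{C'} .
$$

This is false when $C$ is large.

Now suppose (c) holds with exponent $C'$. By the hardness of Max-Cut [19], there are an integer $a$ and a constant $\gamma\in(0,1)$ with the following property. In polynomial time, an $s$-bit formula can be mapped to a threshold $\theta$ and a graph $E$ on $s^a$ vertices. Its maximum cut is at least $\theta$ if the formula is satisfiable, and at most $\theta-\gamma|E|$ otherwise.

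Take $s=\lfloor(h/3)^{1/(2a)}\rfloor$ and $q=s^a$. Hardwire $\mathcal L$ and the functions of Lemma 6.1, which have size polynomial in $s$. The sum of these functions over the edges of $E$ has maximum $D|E|+\mathrm{maxcut}(E)$.

Running the scheme with $\epsilon=\gamma/(100d)$ gives an error below $\gamma|E|$, so it decides satisfiability. Its running time is $\exp(O(d\log s)^{C'})\,\mathrm{poly}(s)$, where $d=O(s^{2a/C})$. For large $C$, this gives circuits smaller than $2^{s^\delta}$ at arbitrarily large $s$, contradicting (H2). □

**The standard objective.** Let $\mathcal L^+$ be obtained from $\mathcal L$ by allowing one new product $\star$ at the end of any list. Under (H2), if (a) fails, then (c) fails on the supports $\mathcal L^+$ even for the unconstrained standard objective with revenues 1 and 2.

To see this, delete the old products outside $\bigcup_aB_a$. Give $\star$ revenue 2 and all other products revenue 1. Offering $\star$ never hurts. A class with list $P$ then pays $1-e_P$, and a class with list $(P,\star)$ pays $1+e_P$. By formula (6) in the Appendix, such classes realize each $F_{ab}$ up to an additive constant of size $O(d)$. The proof above applies with $\epsilon$ reduced by a constant factor.

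Some such allowance is necessary. Take disjoint product sets $A,B$ and all lists $(a,b)$ with $a\in A$ and $b\in B$. These supports have unbounded $\omega_2$. Yet the unconstrained standard problem is easy: offer all of $B$, and decide on each $a\in A$ separately.

Our last lower bound shows that (c) cannot be strengthened to polynomial time.

**Theorem 6.4.** *Under (H1), some hereditary class satisfies (a) but has no polynomial time constant factor approximation, even for the unconstrained standard objective.*

The proof is in the Appendix.

## 7 Applications

In the geometric and network models below, ties are broken by one fixed order on the products. A list may be any initial part of a customer's ranking, so reservation utilities are arbitrary.

**Theorem 7.1.** *The following bounds hold for every $d$.*

1. *In the tree model of [26], $\omega_d<9$.*
2. *Let customers and products lie at vertices of a connected undirected network with nonnegative edge lengths and no $K_\tau$ minor, where $\tau\ge3$. Suppose a customer at $c$ ranks products by increasing $\mathrm{dist}(c,i)+p_i$, for arbitrary numbers $p_i$. Then $\omega_d<\tau^2$.*
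3. *For the same rule in the plane, under any norm, $\omega_d<25$.*
4. *If a customer of type $\beta\in\mathbb R^2$ ranks products by decreasing $\alpha_i+\langle\beta,\xi_i\rangle$, then $\omega_d<50$.*
5. *Adding one arbitrary list with its prefixes, or inserting one new product anywhere in the lists, raises $\omega_d$ by at most 2.*

*Thus in models 1–4, with $\tau$ fixed, Theorems 4.1 and 5.1 hold with $M=\exp(O(\epsilon^{-3}\log^9m))$.*

Part 4 covers arbitrary heterogeneity in the coefficients of two attributes and price, provided everyone dislikes price. One divides each utility by the customer's price sensitivity.

*Proof.* We use a standard observation (compare [6, 21]). Suppose a graph has $\tau^2$ indexed vertices and a walk between each pair of them, and the walks of disjoint pairs are disjoint. Then it has a $K_\tau$ minor.

To see this, select $\tau$ of the indices. For each pair $a,b$ of these, reserve two further indices $s_{ab},s_{ba}$. Let $A_a$ be the union over $b$ of the walks from $a$ to $s_{ab}$. The sets $A_a$ are connected and disjoint. The walk from $s_{ab}$ to $s_{ba}$ joins $A_a$ to $A_b$. It avoids every other $A_c$ and every other joining walk. This gives the minor.

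Given a web, omit all steps whose two stops coincide. Each chain keeps at least one step. Every remaining list has at least two products, so it comes from the model and is not an added singleton.

*Part 1.* Replace each step by the tree path between its stops. This path joins an ancestor to a descendant, and it lies in the step's list. If two such paths meet, the lower of their top endpoints lies on both. Hence separate chains give disjoint walks. A tree has no $K_3$ minor.

*Part 2.* Replace a step $(u,P,v)$, where $P$ comes from a customer at $c$, by shortest paths from $u$ to $c$ and from $c$ to $v$.

Suppose the walks of two separate chains meet at a vertex $y$. Say $y$ lies on a shortest path from $c$ to $u$ in the first, and from $c'$ to $u'$ in the second. Since $u\in P$ and $u'\notin P$, the customer at $c$ prefers $u$ to $u'$.

Moving from $c$ to $y$ reduces the distance to $u$ by $\mathrm{dist}(c,y)$, and the distance to $u'$ by at most that much. So a customer at $y$ also prefers $u$ to $u'$, including when there are ties. By symmetry she prefers $u'$ to $u$, a contradiction. The observation now applies.

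*Part 3.* Draw all segments between customers and products, and subdivide them at their intersections. This planar network preserves the distances between customers and products. Apply part 2 with $\tau=5$.

*Part 4.* Suppose there is a web with 50 terminals, indexed by $a$ and $a'$ for $1\le a\le25$. Let $\beta_a$ be the type whose list is used at the end $t_a$ of $Q_{aa'}$. For each pair $a,b$, draw a polygonal curve from $\beta_a$, through the types of the successive steps of $Q_{ab}$, to $\beta_b$.

Each segment joins two types whose lists contain a common stop $u$ of $Q_{ab}$. Those lists belong to $Q_{aa'}$, $Q_{ab}$ or $Q_{bb'}$. Take a segment for a disjoint pair, with common stop $u'$. Separateness implies that both ends of the first segment prefer $u$ to $u'$, and both ends of the second prefer $u'$ to $u$.

These two preferences define disjoint convex sets of types. So the curves of disjoint pairs are disjoint. The curves form a planar graph with a $K_5$ minor, which is impossible.

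*Part 5.* Two chains that use prefixes of the same list are not separate, because the prefixes are nested. Nor are two chains that stop at the same product. So if some chain uses the addition in this way, deleting its two terminals removes every such chain. What remains is a web in the old support, or has at most three terminals. □

The scheme also sets prices. Suppose class $g$ has rational valuations $v_g(i)$. It buys a product maximizing $v_g(i)-p_i$, provided this is nonnegative.

**Corollary 7.2.** *Suppose $v_g(i)=b_g-\mathrm{dist}(c_g,i)$ on a network excluding a fixed minor, or $v_g(i)=\alpha_i+\langle\beta_g,\xi_i\rangle$ with $\beta_g\in\mathbb R^2$. For explicitly listed classes, prices earning a $1-\epsilon$ fraction of the optimal revenue can be found in time $\exp(\mathrm{poly}(\log I/\epsilon))$, where $I$ is the input length.*

*Proof.* We use the discounting argument attributed to Nisan in [5, 9]. The optimum is at least $V=\max_{g,i}\lambda_gv_g(i)$, which we may assume is positive.

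From an optimal price vector, withdraw the products priced below $\epsilon V$ or above every valuation. This loses at most $\epsilon V$. Replace each remaining $p_i$ by a power $p_i'$ of $1-\epsilon^2$ in $[(1-\epsilon-\epsilon^2)p_i,(1-\epsilon)p_i]$.

A customer who bought $i$ still buys some product $j$. Comparing her two choices gives $p_j-p_j'\ge p_i-p_i'$, so $p_j\ge p_i/(1+\epsilon)$. She therefore pays $p_j'\ge(1-3\epsilon)p_i$.

Only $\mathrm{poly}(I/\epsilon)$ price levels occur. Treat each pair of a product and a price level as a product. Offering several copies is equivalent to offering the cheapest. Apply Theorems 7.1 and 3.5, and rescale $\epsilon$. □

We finish with the question about several intrees in [26].

**Proposition 7.3.** *The unconstrained standard problem is APX-hard for two intrees. It is also APX-hard for choice by Euclidean distance in $\mathbb R^3$.*

*Proof.* Let $(V,E)$ be a cubic graph. Its minimum vertex cover size $\mathrm{vc}\ge|V|/2$ is APX-hard to compute [2]. Let $\mathrm{cov}(A)$ count the edges that meet $A\subseteq V$. Then $\max_A(\mathrm{cov}(A)-|A|)=|E|-\mathrm{vc}$.

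For two intrees, create a root of revenue 1, a product $(e,v)$ of revenue 2 for each incidence, and a product $z_v$ of revenue 3 for each vertex.

The first tree has a path $((e,u),(e,v),\text{root})$ for each edge $e=uv$, with the $z_v$ attached to the root as leaves. The second has a path $((e_1,v),(e_2,v),(e_3,v),z_v,\text{root})$ for each vertex $v$. Give these $|E|+|V|$ paths equal weight.

Offering the root and the $z_v$ never hurts. If one product $(e,v)$ is offered, offering all three at $v$ never hurts. Offering them for $v\in A$ earns a revenue proportional to $|E|+3|V|+\mathrm{cov}(A)-|A|$. The optimum is thus proportional to $6|V|-\mathrm{vc}$.

In $\mathbb R^3$, there are arbitrarily many points whose Voronoi cells pairwise share a facet [12]. So every list of length two can occur. Give the vertices of $V$ revenue 1, and a further product $z$ revenue 2. Use a list $(u,v)$ for each edge and a list $(v,z)$ for each vertex. Offering $A\cup\{z\}$ earns a revenue proportional to $2|V|+\mathrm{cov}(A)-|A|$. □

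## 8 Conclusion

The tree model is one of many families of preference lists without large webs. All such families have quasi-polynomial approximation schemes for space constrained assortment optimization, and approximate network linear programs of the same size. For hereditary classes, polynomial growth of the web numbers is also necessary, in the senses made precise in Theorem 6.3.

Our exponents are too large for direct use, and three questions remain. First, do constant web numbers permit a polynomial time approximation scheme? Theorem 6.4 does not exclude this. Second, which further classes are tractable for the standard objective with no fallback product? The bipartite example shows that some are. Third, can a support with small web numbers be learned from sales data?

## A Proofs

### Proof of Lemma 6.1

Consider the bipartite incidence graph whose nodes are the products and the lists. A chain is a walk in this graph. Call two node sets *apart* if they are disjoint and no edge joins them. Separate chains are apart.

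Choose $q$ terminals $t_1,\dots,t_q$, and reserve five more for each pair $a<b$. This uses at most $3q^2$ terminals. The five reserved terminals give six consecutive chains $Q_1,\dots,Q_6$ from $t_a$ to $t_b$. Chains $Q_i,Q_j$ are apart when $|i-j|\ge2$. The four middle chains are apart from all chains used by other pairs.

In the subgraph induced by these six chains, take a shortest path $z_0,\dots,z_r$ from $Q_1$ to $Q_6$. Each edge changes the chain index by at most one, so $r\ge5$. The middle chains give $r\le8d$. Interior nodes of the path lie in the middle chains.

Choose $j\in\{2,3\}$ such that $z_j$ is a list. Put $P_{ab}=z_j$, $u=z_{j-1}$ and $v=z_{j+1}$. Assign the piece $Q_1\cup\{z_1,\dots,z_{j-1}\}$ to $a$, and the piece $Q_6\cup\{z_{j+1},\dots,z_{r-1}\}$ to $b$.

The path is shortest and $2\le j\le r-2$. So these two pieces are apart, and the only neighbors of $P_{ab}$ in them are $u$ and $v$. By the web property, pieces from different pairs are apart whenever they are assigned to different indices. Also, $P_{ab}$ is apart from all pieces of other pairs.

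Let $B_a$ consist of the products in pieces assigned to $a$, and put $S_0=\bigcup_aB_a$. We have shown that the $B_a$ are disjoint and that $P_{ab}\cap S_0=\{u,v\}$.

The piece assigned to $a$ contains a chain from $t_a$ to $u$ of length at most $5d$. Its stops lie in $B_a$, and its lists meet $S_0$ only in $B_a$. The same holds for $t_b$, $v$ and $B_b$. Pad both chains to length $5d$.

For $S\subseteq S_0$, define

$$
F_{ab}(S)=2\big(1-e_{P_{ab}}(S)\big)+(1-x_u)+(1-x_v)+\sum_{(i,P,i')}\big(2e_P(S)+x_i+x_{i'}\big), \tag{6}
$$

where the sum is over the $10d$ steps of the two chains.

The first three terms total $2+|x_u-x_v|$. Each summand is at most $2-|x_i-x_{i'}|$. The triangle inequality gives (5) for $S\subseteq S_0$.

If $S$ is a union of sets $B_c$, each summand equals 2, and $x_u=x_{t_a}$ and $x_v=x_{t_b}$. So equality holds.

Every term of (6) is a nonnegative multiple of $e_P$ or $1-e_P$, where $P$ may be a singleton. Realize $e_P$ by giving class $P$ the value 1 for no purchase. Realize $1-e_P$ by giving it the value 1 for any purchase in $S_0$. Purchases outside $S_0$ have value zero.

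This defines $w^{ab}$ and extends $F_{ab}$ to all assortments. It satisfies $F_{ab}(S)\le F_{ab}(S\cap S_0)$, so (5) holds for all $S$. □

### Proof of Theorem 6.4

**The supports.** Let $G$ be a graph of maximum degree 3 with ordered vertices. The products are the strings in $V(G)^J$, in lexicographic order. Two strings are *neighbors* if their entries at the first differing position are adjacent in $G$. This lexicographic power has independence number $\alpha(G)^J$.

The list of product $x$ consists of its earlier neighbors in increasing order, followed by $x$. We call $x$ the *owner* of the prefixes of this list. Let $\mathcal L(G,J)$ be the generated support.

Following [4], number the products $1,\dots,n$, and put $r_x=n^x$ and $\lambda_x\propto n^{-x}$. After scaling, class $x$ pays 1 if it buys $x$, and at most $1/n$ otherwise. The classes that buy their own products form an independent set, and every independent set arises in this way. Hence

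$$
\alpha(G)^J\le\mathrm{OPT}\le\alpha(G)^J+1. \tag{7}
$$

**Their web numbers.** Consider an $(h,d)$-web with $h\ge9$. Omit steps whose two stops coincide, and fix an owner for each remaining list.

A *block* is the set of products with a given initial string. A block $B$ is an interval in the order. Every outside product is a neighbor of all of $B$ or of none of it. Let $E_B$ be the set of outside neighbors that precede $B$.

Let $P$ be a list that meets $B$. If its owner is outside $B$, then $P\cap B$ is an initial segment of $B$. If its owner is inside, then $P\setminus B=E_B$.

Call a chain *$B$-crossing* if it has a step with a stop in $B$ such that either

1. the owner is outside $B$, or
2. the owner is inside $B$ and the other stop is outside.

Two chains of the first kind are not separate, because initial segments are nested. Two chains of the second kind are not separate, because each has a stop in $E_B$ and a list containing $E_B$. So at most two pairwise separate chains are $B$-crossing.

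Deleting at most four terminals therefore removes all $B$-crossing chains. The remaining terminals are then all inside $B$ or all outside.

Choose a minimal block $B$ with at least five terminals. Each of its $|V(G)|$ child blocks has at most four terminals. After the deletion, $h'\ge h-4$ terminals remain. They lie in $B$, as do all stops and owners of their chains. Hence

$$
h\le4|V(G)|+4. \tag{8}
$$

Now suppose the girth of $G$ exceeds $8d+3$. Project each product of $B$ to the vertex of $G$ that names its child block. The stops of a step project into the closed neighborhood of its owner's projection. So all projected stops and owners lie within distance $4d+1$ of one projected terminal. This ball induces a tree.

Let $c$ be a centroid of the $h'$ projected terminals in this tree. We can form $\lfloor h'/2\rfloor$ disjoint pairs of terminals whose tree paths contain $c$. The chain of each pair has a stop that projects into the closed neighborhood of $c$, which has at most four vertices.

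At most 16 of these pairs have a terminal in one of the corresponding child blocks. The chain of every other pair is crossing for one of those blocks, so there are at most 8 other pairs. Thus $\lfloor h'/2\rfloor\le24$ and $h\le53$.

Fix $b$. Let $\mathcal C_b$ be the hereditary closure of the supports $\mathcal L(G,J)$ with $|V(G)|\le\mathrm{girth}(G)^b$. Combining the last bound with (8) gives

$$
\omega_d\le\max\{53,\ 4(8d+3)^b+4\}.
$$

So $\mathcal C_b$ satisfies (a).

**Hardness.** By [2] and the PCP theorem, an $s$-bit formula reduces in polynomial time to a cubic graph $(V,E)$ with a gap of $\gamma|V|$ in its independence number. Here $\gamma>0$ is a constant.

Take $\delta$ from (H1), and let $k=\lceil s^{\delta/2}\rceil$. Form $G$ by inserting $2k$ vertices into every edge. This raises the independence number by exactly $k|E|$, so the two cases differ by a factor of at least $1+\gamma/(3k)$.

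The girth of $G$ exceeds $6k$, and $|V(G)|$ is polynomial in $s$. So $\mathcal L(G,J)\in\mathcal C_b$ for a constant $b$ that does not depend on $J$.

By (7), a choice of $J=O(k)$ gives any desired constant gap in the optimal revenue. The instance has size $2^{O(k\log s)}$. A polynomial time constant factor approximation would thus solve 3SAT in time $2^{O(s^{\delta/2}\log s)}$, contradicting (H1). □
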